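# Unavoidable Degeneracy of the Fritz John Conditions for Rank and Projection Constraints

Claude

*Autonomous unpublished manuscript*

## PURPOSE AND SCOPE

The Fritz John conditions need no constraint qualification, but they say nothing about the objective at a point where they can be met with a zero objective multiplier. Such a point is called abnormal. Mangasarian and Fromovitz [1] observed that splitting an equality into two inequalities makes every feasible point abnormal. Their remedy was to keep the equalities intact. We ask how far this remedy can go when the feasible set is fixed and may be described by any finite system of continuously differentiable constraints.

With equalities alone, it can fail completely. For the orthogonal projection matrices of a given order and nontrivial rank, with three exceptions, *every feasible point is abnormal in every description by equalities*. The same holds for the matrices of a given size and bounded rank, apart from a list of exceptions that we determine completely.

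Equalities and inequalities together do better than either kind alone. For a compact connected smooth manifold we find the least possible dimension of the abnormal set. For the rank-one projections of order $N\ne2,4,8$ it is $N-1-\rho(N)$, where $\rho$ is the Radon–Hurwitz function. A polynomial system with a single inequality attains this value.

The dimension bound also holds for Hestenes' sharper form of the conditions, provided that there are no inequalities, or that the manifold and the inequalities are analytic. Some such proviso is needed: every compact connected smooth manifold has a description by $C^\infty$ inequalities for which Hestenes' conditions degenerate nowhere.

## 1. Introduction

We are concerned with the problem

$$\text{minimize }\theta(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le m),\qquad h_j(x)=0\ \ (1\le j\le k),\tag{1.1}$$

in which all functions are of class $C^1$ on the Euclidean space $E^n$. The system $(g,h)$ will be called a *description* of its feasible set $S$. The first assertion below is due to John [2] for $k=0$ and to Mangasarian and Fromovitz [1] in general. The second is due to Hestenes [3]; see also [4, Proposition 3.3.5].

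THE MULTIPLIER RULE. *At a local solution $\bar x$ of (1.1) there is a nonzero vector $(u_0,u,v)$ such that*

$$u_0\nabla\theta(\bar x)+\sum_i u_i\nabla g_i(\bar x)+\sum_j v_j\nabla h_j(\bar x)=0,\qquad u_0\ge0,\quad u\ge0,\quad u_ig_i(\bar x)=0.\tag{1.2}$$

*It can be chosen so that every neighborhood of $\bar x$ contains a point $x$ with*

$$g_i(x)>0\ \text{ whenever }u_i>0\ (i\ge1),\qquad v_jh_j(x)>0\ \text{ whenever }v_j\ne0.\tag{1.3}$$

A feasible point is *abnormal* if (1.2) has a nonzero solution with $u_0=0$, and *normal* otherwise. By Motzkin's theorem, normality is the constraint qualification of [1]. It requires that the $\nabla h_j(\bar x)$ be independent and that some $y$ orthogonal to them satisfy $y'\nabla g_i(\bar x)<0$ for all active $i$. Here a prime denotes transposition.

A feasible point is *strongly abnormal* if (1.2) and (1.3) together have a nonzero solution with $u_0=0$, and *quasinormal* otherwise. Quasinormality follows from normality, and also from the constant rank and constant positive linear dependence qualifications [5].

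Our main examples are

$$P(r,N)=\{X\text{ symmetric of order }N: X^2=X,\ \operatorname{tr}X=r\},\qquad 1\le r\le N/2,$$

$$R(r,p,q)=\{X\text{ of size }p\times q:\operatorname{rank}X\le r\},\qquad 1\le r<p\le q.$$

The first lies in the space of symmetric matrices. The map $X\mapsto I-X$ accounts for ranks above $N/2$.

A mixed description of $R(r,p,q)$ with normal points is easy to give. Let $\Delta$ be the leading minor of order $r$, and let $f$ be the sum of the squares of all minors of order $r+1$. Require that the $(p-r)(q-r)$ minors bordering $\Delta$ vanish and that $f-\Delta^2\le0$. The feasible set is $R(r,p,q)$, and its points with $\Delta\ne0$ are normal. The inequality is inactive at all those points. Yet we shall see that, for most $(r,p,q)$, no description without an inequality has even one normal point.

It is known that particular formulations have only abnormal points, notably those with complementarity constraints [6, 7]. In the other direction, a constant rank system can be rewritten *locally* so as to be normal [8], and suitable perturbations, which change the feasible set, make a semialgebraic system normal [9]. The classical global obstruction is that a regular level set has a trivial normal bundle. By itself this produces one abnormal point. Bochnak and Kucharz [10] studied submanifolds cut out by as many equations as their codimension. The tools behind Theorem 1 belong to that subject, and we claim nothing new for the case in which all points are normal. Bruns and Schwänzl [11] found the number of equations needed for a determinantal variety over an algebraically closed field. Over the reals one equation always suffices, so their bound does not address our question.

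A *smooth part* of a closed set $S\subset E^n$ is a connected $C^\infty$ submanifold $\Sigma$, without boundary, that is relatively open in $S$. Its dimension $d$ and codimension $c=n-d$ are assumed positive, and $\nu$ denotes its normal bundle. Fix a smooth $\delta>0$ on $\Sigma$ such that the points $x+\xi$, with $x\in\Sigma$, $\xi\in\nu_x$ and $|\xi|<2\delta(x)$, form a tubular neighborhood meeting $S$ only in $\Sigma$. Write $\pi(x+\xi)=x$. For compact $\Sigma$ we take $\delta$ constant.

A *framing* over $U\subset\Sigma$ is a continuous family of linear isomorphisms $\nu_x\to E^c$, $x\in U$. A *homotopy framing* is a continuous map from the nonzero vectors of $\nu$ to $E^c\setminus\{0\}$ that has degree $\pm1$ on each fibre.

For $l=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, put $\rho(l)=8a+2^b$. Besides elementary obstruction theory and characteristic classes [13], we need the following results.

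**(T1)** A bundle with a homotopy framing over a finite complex has a fibre homotopy trivial sphere bundle [12]. Hence it has a nowhere zero section, and its Stiefel–Whitney classes of positive degree vanish.

**(T2)** Let $L$ be the tautological line bundle over $\mathbb RP^s$. The sum of $l$ copies of $L$ is stably trivial if $s<\rho(l)$. Otherwise it is not even stably fibre homotopy trivial [14].

**(T3)** The tangent sphere bundle of $\mathbb S^c$ is fibre homotopy trivial only for $c=1,3,7$ [15].

**(T4)** A unit vector orthogonal to a variable orthonormal pair in $E^l$ can be chosen continuously only for $l=3,7$ [16].

Sections 2 and 3 treat normal and quasinormal points. Section 4 gives the dimension bound, and Section 5 applies the results to matrices.

## 2. The Normal Points of an Arbitrary Description

The first lemma carries information from a single point to the whole of $\Sigma$. It requires no derivatives.

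LEMMA 1. *Let $h:E^n\to E^k$ be continuous with zero set $S$. Suppose that $h(\sigma(b))=b$ for a continuous map $\sigma$ defined near $0\in E^k$, with $\sigma(0)=\bar x\in\Sigma$. Then $k=c$, and*

$$F(x,\xi)=h\bigl(x+\delta(x)\xi/|\xi|\bigr)\tag{2.1}$$

*is a homotopy framing over all of $\Sigma$.*

PROOF. The choice of $\delta$ ensures that $F$ never vanishes. Let $B\subset\Sigma$ be a coordinate ball about $\bar x$. The set $V=\pi^{-1}(B)\setminus S$ deformation retracts onto the normal sphere of radius $\delta(\bar x)$ at $\bar x$, which has dimension $c-1$.

The map $\sigma$ sends a small sphere about $0\in E^k$ into $V$, and $h\circ\sigma$ is the identity. Hence $h$ maps $\tilde H_{k-1}(V;\mathbb Z)$ onto $\tilde H_{k-1}(E^k\setminus\{0\};\mathbb Z)=\mathbb Z$. This forces $k=c$, and it forces degree $\pm1$ at $\bar x$. The absolute value of the degree is locally constant in $x$, and $\Sigma$ is connected. Q.E.D.

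By the implicit function theorem, such a $\sigma$ exists at every normal point of a description by equalities.

LEMMA 2. *At a normal point $\bar x\in\Sigma$ no inequality is active, $k=c$, and the $\nabla h_j(\bar x)$ form a basis of $\nu_{\bar x}$.*

PROOF. Suppose that $g_i$ is active, and take $y$ as in the constraint qualification. There is a $C^1$ curve in $\{h=0\}$ leaving $\bar x$ with velocity $y$. It is feasible for small positive times, so $y$ is tangent to $\Sigma$. But $\bar x$ maximizes $g_i$ on $\Sigma$, which gives $y'\nabla g_i(\bar x)=0$, a contradiction. Thus $\Sigma$ coincides near $\bar x$ with the regular level set $\{h=0\}$. Q.E.D.

In particular, the normal points form an open subset of $\Sigma$. This subset is empty for every description by inequalities alone.

LEMMA 3. (a) *Let $W\subset E^n$ be open and let $G:W\to E^c$ be $C^\infty$. There is a $C^\infty$ function $b\ge0$, positive exactly on $W$, such that $bG$, extended by zero, is $C^\infty$ and has zero derivatives off $W$.*

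(b) *Let $U\subset\Sigma$ be open and let $A=S\setminus U$. Let $G:E^n\setminus A\to E^c$ be continuous with zero set $U$, and a $C^\infty$ submersion near $U$. Then $S$ has a description by $C^\infty$ equalities whose set of normal points is $U$.*

PROOF. (a) Take smooth functions $\chi_i\ge0$, compactly supported in $W$, whose positivity sets cover $W$. Put $b=\sum\epsilon_i\chi_i$, where $\epsilon_i>0$ is so small that $\epsilon_i\chi_i$ and $\epsilon_i\chi_iG$ have $C^i$ norm below $2^{-i}$.

(b) Choose a smooth $G_1$ on $E^n\setminus S$ with $|G_1-G|<|G|$. Choose a smooth $\chi:E^n\setminus A\to[0,1]$ that equals one near $U$ and is supported where $G$ is smooth. Then $\chi G+(1-\chi)G_1$ is smooth, has zero set $U$, and equals $G$ near $U$. Apply (a) with $W=E^n\setminus A$. Q.E.D.

The next lemma is proved in the Appendix.

LEMMA 4. *Let $Y$ be a Euclidean space or a sphere. Let $D$ be a closed tubular neighborhood of a compact connected submanifold of $Y$ having dimension $d\ge1$ and codimension $c\ge d+2$. Let $F:\partial D\to E^c\setminus\{0\}$ be continuous.*

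(a) *If $Y$ is Euclidean, $F$ extends continuously and without zeros to $Y\setminus\operatorname{int}D$.*

(b) *If $Y$ is a sphere, the same is true of the restriction of $F$ to $\partial D\setminus B$, for any small open coordinate ball $B\subset\partial D$.*

THEOREM 1. *Let $U$ be a nonempty open subset of a smooth part $\Sigma$ of $S$.*

(a) *$U$ is the set of normal points in $\Sigma$ of some description if and only if $\nu$ has a framing over $U$. In that case $c$ equalities and one inequality, all $C^\infty$, suffice.*

(b) *If $U$ is the set of normal points in $\Sigma$ of a description by equalities alone, then $\nu$ has a homotopy framing over all of $\Sigma$ whose restriction over $U$ is homotopic to a framing. When $S=\Sigma$ is compact and $n\ge2d+2$, the converse holds with $C^\infty$ equalities.*

PROOF. (a) Necessity follows from Lemma 2. Conversely, take a framing $\varphi$, which may be assumed smooth. On $W=\pi^{-1}(U)$ put $G(x+\xi)=\varphi_x\xi$, and take $b$ from Lemma 3(a). Let $f\ge0$ be smooth with zero set $S$. Consider

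$$h=bG=0,\qquad g=f-b\le0.\tag{2.2}$$

Every point of $S$ is feasible. A feasible point in $W$ has $G=0$, and a feasible point outside $W$ has $f=0$. So the feasible set is $S$. On $U$ the inequality is inactive and $h$ is a submersion. On $S\setminus U$ the gradients of $h$ vanish.

(b) Lemma 1 supplies the homotopy framing (2.1). Over $U$, the maps

$$t^{-1}h\bigl(x+t\delta(x)\xi/|\xi|\bigr),\qquad 0<t\le1,$$

extend continuously to $t=0$. The limit is a positive multiple of the framing given by the derivative of $h$.

For the converse, let $F$ be the homotopy framing. Let $H_t$ be a nowhere zero homotopy over $U$ from a smooth framing $H_0=\varphi$ to $H_1=F$. Choose a continuous $a:S\to[0,\delta/2)$ that is positive exactly on $U$. On the tube $|\xi|\le\delta$, with $A=S\setminus U$ removed, define

$$G(x+\xi)=\begin{cases}\varphi_x\xi,&x\in U,\ |\xi|\le a(x),\\ H_{|\xi|/a(x)-1}(x,\xi),&x\in U,\ a(x)\le|\xi|\le2a(x),\\ F(x,\xi),&\xi\ne0,\ |\xi|\ge2a(x).\end{cases}$$

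Near a point with $x\in A$ and $\xi\ne0$, only the last formula applies. Thus $G$ is continuous, with zero set $U$. Extend it outside the tube by Lemma 4(a), and apply Lemma 3(b). Q.E.D.

Homotopy framings cannot be replaced by framings in (b). Let $S$ be a K3 surface, smoothly embedded in $E^n$ with $n\ge10$. Its first Pontryagin class is nonzero, so every description has an abnormal point. However, $\nu$ has a framing off a point, and the obstruction to extending it lies in the kernel of the stable $J$-homomorphism [18]. The framing outside a small ball therefore extends across the ball as a homotopy framing. Hence $S$ has a description by equalities with exactly one abnormal point.

## 3. The Sharpened Conditions of Hestenes

We shall use the following condition on a description.

$$\text{Each }g_i\text{ vanishes either on all of }\Sigma\text{ or only on a nowhere dense subset of }\Sigma.\tag{3.1}$$

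It holds when there are no inequalities, and also when $\Sigma$ and the $g_i$ are real analytic. To show what happens without it we need a general position lemma, proved in the Appendix.

LEMMA 5. *Let $S=\Sigma$ be compact. There is a finite cover of $S$ by compact sets $K$, together with vectors $e_{K,0},\dots,e_{K,c}\in E^n$ of sum zero for each $K$, having the following property. At every $x\in S$, any $c$ members of the family $(e_{K,i}:K\ni x,\ 0\le i\le c)$ have linearly independent orthogonal projections onto $\nu_x$.*

THEOREM 2. (a) *If a description satisfies (3.1), its quasinormal points in $\Sigma$ form an open set over which $\nu$ has a framing.*

(b) *If $S=\Sigma$ is compact, it has a description by $C^\infty$ inequalities alone in which every feasible point is quasinormal.*

PROOF. List the functions $g_i,h_j,-h_j$ as $f_1,\dots,f_M$. Call an index set $C$ *dependent at $x$* if some nontrivial nonnegative combination of the $\nabla f_i(x)$, $i\in C$, vanishes. A feasible $x$ is strongly abnormal exactly when there is a set $C$ of active indices such that $C$ is dependent at $x$ and

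$$x\in\operatorname{closure}\{z:f_i(z)>0\text{ for all }i\in C\}.\tag{3.2}$$

For each $C$ these are closed conditions. Hence the quasinormal points form a relatively open set.

(a) Let $Q$ be a component of the set of quasinormal points in $\Sigma$. Let $I$ consist of the indices $i$ for which $f_i$ vanishes on $\Sigma$. The corresponding gradients lie in $\nu$.

We first show that, for $C\subset I$, dependence at $x$ does not vary with $x\in Q$. Dependence is a closed condition. Suppose that $C$ is dependent at $x\in Q$ but not at points $x^s\in\Sigma$ tending to $x$. By Gordan's theorem, at each $x^s$ there is a direction in which all $f_i$, $i\in C$, have positive derivative. Since $f_i(x^s)=0$, these functions are simultaneously positive at points arbitrarily near $x^s$. Then (3.2) holds, contrary to quasinormality. So dependence is also an open condition, and the claim follows because $Q$ is connected.

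By (3.1), there is an $x^0\in Q$ at which only the indices in $I$ are active. For $\eta\in\nu_{x^0}$, the objective $-\eta'(z-\pi(z))$ vanishes on $\Sigma$ and has gradient $-\eta$ at $x^0$. The multiplier rule holds there with $u_0>0$. Therefore the nonnegative combinations of the $\nabla f_i(x^0)$, $i\in I$, fill $\nu_{x^0}$. In particular, these gradients have rank $c$ and satisfy a relation with all coefficients positive.

Now consider the pointed polyhedral cone

$$\Lambda(x)=\Bigl\{\lambda\ge0:\sum_{i\in I}\lambda_i\nabla f_i(x)=0\Bigr\},\qquad x\in Q.$$

Its faces correspond, with their ordering, to the supports of its elements. These supports are the unions of minimal dependent sets, so they do not vary with $x$. The set $I$ is one of them. Fix a maximal chain of supports

$$\emptyset=C_0\subset C_1\subset\dots\subset C_t=I.$$

Then $\dim\Lambda(x)=t$. Since $\Lambda(x)$ contains a strictly positive vector, it spans the space of all linear relations among the gradients. Their rank is thus $|I|-t$ throughout $Q$, and evaluation at $x^0$ gives $|I|-t=c$.

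Choose $i_s\in C_s\setminus C_{s-1}$, and let $J=I\setminus\{i_1,\dots,i_t\}$. A relation with support $C_s$ expresses $\nabla f_{i_s}(x)$ in terms of gradients indexed by $J\cup\{i_1,\dots,i_{s-1}\}$. By induction, the $c$ gradients indexed by $J$ span $\nu_x$ at every $x\in Q$. They give a framing over $Q$.

(b) Take the cover of Lemma 5. Let $\alpha_K\ge0$ be smooth on $S$ with zero set $K$. Choose smooth functions on $E^n$ such that

$$g_{K,i}(x+\xi)=e_{K,i}'\xi-\alpha_K(x)\qquad(|\xi|\le\delta).$$

Add one smooth constraint function that is negative on $S$ and positive outside this tube.

All points of $S$ are feasible. Conversely, let $x+\xi$ be feasible, with $x\in K$. The numbers $e_{K,i}'\xi$ are nonpositive and have sum zero. So they all vanish, and $\xi=0$.

At $\bar x\in S$ the active constraints are those with $K\ni\bar x$. Their gradients are the projections of the $e_{K,i}$ onto $\nu_{\bar x}$. By Lemma 5, a minimal dependent set of them has exactly $c+1$ members, any $c$ of which are independent. Its positive relation therefore persists among the projections onto $\nu_x$ for $x$ near $\bar x$, with coefficients $\lambda_{K,i}(x)>0$. Summing over this set, we obtain

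$$\sum\lambda_{K,i}(x)\,g_{K,i}(x+\xi)=-\sum\lambda_{K,i}(x)\,\alpha_K(x)\le0.$$

Thus (3.2) fails for every dependent set of active constraints. Q.E.D.

The idea of studying a bundle through the signs of the relations among its sections occurs in the work of Gelfand and MacPherson [19].

## 4. The Least Dimension of the Abnormal Set

Assume that $\Sigma$ has the homotopy type of a finite complex, as it does when it is compact or semialgebraic. If $\nu$ is trivial, Theorem 1(a) removes all abnormal points from $\Sigma$. Otherwise, let $\mu$ be the least dimension of a finite complex admitting a map to $\Sigma$ that pulls $\nu$ back to a nontrivial bundle. Then $1\le\mu\le d$.

THEOREM 3. *Let $\Sigma$ have the homotopy type of a finite complex, and let $\nu$ be nontrivial.*

(a) *In every description, the abnormal points in $\Sigma$ have positive $(d-\mu)$-dimensional Hausdorff measure. Under (3.1), so do the strongly abnormal points.*

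(b) *There is a $C^\infty$ description, with one inequality and satisfying (3.1), whose abnormal set in $\Sigma$ has dimension $d-\mu$.*

PROOF. (a) Let $A$ be either of the two sets. By Theorems 1 and 2, $\nu$ is trivial over $\Sigma\setminus A$. Take a finite simplicial complex $Z$ of dimension $\mu$ and a Lipschitz map $\kappa:Z\to\Sigma$ with $\kappa^*\nu$ nontrivial. For every small $t\in E^n$, the map $\pi(\kappa+t)$ is homotopic to $\kappa$, so its image meets $A$. Hence the difference set $\pi^{-1}(A)-\kappa(Z)$ contains a ball of $E^n$.

This set is covered by countably many Lipschitz images of products $A_1\times[0,1]^{c+\mu}$ with $A_1\subset A$. If $A$ had zero $(d-\mu)$-dimensional measure, each product would have zero $n$-dimensional measure. That is impossible.

(b) Triangulate $\Sigma$ smoothly. In the barycentric subdivision, let $A$ be the subcomplex spanned by the barycenters of the simplices of dimension at least $\mu$. It has dimension $d-\mu$, and its complement $U$ deformation retracts onto the original $(\mu-1)$-skeleton. By cellular approximation, the inclusion of that skeleton factors up to homotopy through a finite complex of dimension at most $\mu-1$. So $\nu$ is trivial over $U$. Now use (2.2), in which $g$ vanishes on $\Sigma$ exactly along $A$. Q.E.D.

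COROLLARY. *If, in addition, $n>2d$, the optimal codimension $\mu$ is congruent to $0$, $1$, $2$ or $4$ modulo $8$.*

Indeed, the obstruction to extending a framing over the $\mu$-cells has coefficients in $\pi_{\mu-1}(O(c))$. For $c>d$ this group is stable, and it vanishes for the other residues by Bott's theorem [17]. Theorem 5 will show that every positive integer in the four listed classes occurs.

## 5. Projection and Rank Constraints

For $S=P(r,N)$ take $\Sigma=S$ and $l=N$, so that $d=r(N-r)$. For $S=R(r,p,q)$ let $\Sigma$ be the connected manifold of matrices of rank exactly $r$, and take $l=p+q$, so that $d=r(p+q-r)$. In both cases let $\gamma$ be the bundle whose fibre at $X$ is the range of $X$.

In the first case the tangent bundle is $\gamma\otimes\gamma^\perp$. In the second,

$$\nu_X=(\operatorname{range}X)^\perp\otimes(\operatorname{range}X')^\perp,$$

and $X$ identifies the two ranges. Either formula gives

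$$\nu\oplus l\gamma\ \text{ is stably isomorphic to }\ \gamma\otimes\gamma.\tag{5.1}$$

We say that the rank is *intermediate* if $2\le r\le N/2$ in the first case, or $2\le r\le p-2$ in the second.

LEMMA 6. *For intermediate rank, $\nu$ has a nonzero Stiefel–Whitney class of positive degree, and*

$$\mu=\begin{cases}1,&l\text{ odd},\\2,&l-2r\equiv0\pmod4,\\4,&l-2r\equiv2\pmod4.\end{cases}\tag{5.2}$$

PROOF. Embed the four-dimensional manifold $P(2,4)$ in $\Sigma$ by $Y\mapsto\operatorname{diag}(Y,I_{r-2})$, padded with zeros. Let $w_1,w_2$ be the classes of its tautological plane bundle $\gamma_2$. Its cohomology ring modulo 2 is

$$\mathbb Z_2[w_1,w_2]/(w_1^3,\ w_1^2w_2+w_2^2).$$

The elements $w_1$, $w_1^2$ and $w_2^2$ are nonzero, and $(1+w_1+w_2)^4=1$.

On this submanifold $\gamma$ is the sum of $\gamma_2$ and $r-2$ trivial lines. The splitting principle gives $w(\gamma_2\otimes\gamma_2)=1+w_1^2$. Thus (5.1) yields

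$$w(\nu)\,(1+w_1+w_2)^{l-2r+4}=1+w_1^2.$$

In the three cases of (5.2) we obtain, respectively,

$$w_1(\nu)=w_1,\qquad w(\nu)=1+w_1^2,\qquad w(\nu)=1+w_2^2.$$

This proves the first assertion and the upper bounds for $\mu$.

For even $l$, the splitting principle and (5.1) give, on the whole of $\Sigma$,

$$w_1(\nu)=0,\qquad w_2(\nu)=(l/2+r-1)\,w_1(\gamma)^2.$$

Hence $\mu\ge2$. In the third case $w_2(\nu)$ vanishes as well. A bundle of rank at least three with $w_1=w_2=0$ is trivial over every complex of dimension at most three, so $\mu\ge4$. Q.E.D.

THEOREM 4 (EQUALITIES ALONE). (a) *The set $P(r,N)$ has a description by equalities with at least one normal point if and only if $r=1$ and $N\in\{2,4,8\}$.*

(b) *The set $R(r,p,q)$ has such a description if and only if one of the following holds:*

1. $p=q=r+1$;
2. $r=1$, $p=2$ and $q\in\{4,8\}$;
3. $r=1$ and $3\le p\le\rho(p+q)$.

*In all the listed cases the equalities can be taken $C^\infty$.*

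PROOF. *Necessity.* A normal point must lie in $\Sigma$. Indeed, if $X\in R(r,p,q)$ has rank less than $r$, every line through $X$ with a rank-one direction is feasible, so all gradients of $h$ vanish at $X$. Lemma 1 therefore gives a homotopy framing over $\Sigma$. Lemma 6 and (T1) exclude intermediate rank.

If $r=1$, then $\gamma\otimes\gamma$ is trivial, so (5.1) makes $l\gamma$ stably fibre homotopy trivial. On $P(1,N)=\mathbb RP^{N-1}$, (T2) gives $N\le\rho(N)$, that is, $N=2,4,8$. For $R(1,p,q)$, restrict to the matrices $[\,Y\ \ 0\,]$ with $Y\in P(1,p)$. Then (T2) gives $p\le\rho(p+q)$.

It remains to treat $R(r,p,q)$ with $r=p-1$ and $q>p$. Here $c=q-r\ge2$. Restrict to the matrices whose first $r$ rows are orthonormal and whose last row is zero. There $\nu$ is the orthogonal complement of the row space.

If we fix all but one of the first $r$ rows, $\nu$ becomes the tangent bundle of $\mathbb S^c$. By (T3), $c=3$ or $7$. For $r=1$ this is case 2. For $r\ge2$, fix all but two of these rows. The section supplied by (T1) assigns a unit orthogonal vector to each orthonormal pair in $E^{c+2}$. Since $c+2$ is $5$ or $9$, this contradicts (T4).

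*Sufficiency.* For $P(1,2)$ use $\operatorname{tr}X=1$ and $\det X=0$. For $P(1,4)$ and $P(1,8)$, the bundle $\nu$ is stably trivial by (T2), and $c\ge d+2$. So $\nu$ is trivial, and Theorem 1(b) applies with $U=S$.

In case 1 use $\det X=0$. In case 2 regard the rows $a,b$ as quaternions or octonions, and use the $q-1$ equations $\operatorname{Im}(a\bar b)=0$. They hold exactly when $a$ and $b$ are linearly dependent over the reals. Their gradients are independent where $b\ne0$.

In case 3 let $\Sigma_0$ be the intersection of $\Sigma$ with the unit sphere of $E^{pq}$. It is compact and connected. It has dimension $d_0=p+q-2$ and codimension $c=(p-1)(q-1)$ in the sphere. Since $\rho(p+q)\ge3$, the sum $p+q$ is divisible by four. Hence $(p-2)(q-2)\ge3$, which is the inequality $c\ge d_0+2$.

The bundle $\gamma$ is pulled back from $\mathbb RP^{p-1}$. By (5.1) and (T2), the normal bundle of $\Sigma_0$ is stably trivial. As $c>d_0$, it has a smooth framing $\varphi$. Apply Lemma 4(b) to $\varphi$ on the boundary of a tube $D$, with $B$ lying over a small ball of $\Sigma_0$. Extend the resulting map into $D$ by making it positively homogeneous of degree one on each normal disc.

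We obtain a continuous map $G$ on the sphere with zero set $\Sigma_0$. It equals $\varphi$ on the tube over some nonempty open set $U_0\subset\Sigma_0$. Apply Lemma 3(b) to $G(X/|X|)$, with $U=\{tX:t>0,\ X\in U_0\}$. Q.E.D.

For projections and for intermediate rank, neither nonsmooth equations nor continuously determined auxiliary variables avoid the obstruction.

COROLLARY. *Let $S$ be a set $P(r,N)$ not listed in Theorem 4(a), or a set $R(r,p,q)$ of intermediate rank. Let $h$ be continuous on $E^n\times E^s$, $s\ge0$, and let its zero set be the graph of a continuous map $\psi:S\to E^s$. Then no feasible point over $\Sigma$ extends to a solution of $h(x,y)=b$ depending continuously on $b$ near zero. If $h$ is $C^1$, every feasible point is abnormal.*

PROOF. Extend $\psi$ continuously to $E^n$. The map $h(x,y+\psi(x))$ has zero set $S\times\{0\}$. By Lemma 1, a continuous solution would give a homotopy framing of the sum of $\nu$ and a trivial bundle. Lemma 6 and (T2) exclude this. The last assertion follows because the normal points are relatively open and $\Sigma$ is dense in $S$. Q.E.D.

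THEOREM 5 (EQUALITIES AND INEQUALITIES TOGETHER). *The least Hausdorff dimension of the abnormal set, over all descriptions, is*

(a) *$N-1-\rho(N)$ for $P(1,N)$ with $N\ne2,4,8$;*

(b) *$d-\mu$, with $\mu$ given by (5.2), for $P(r,N)$ and $R(r,p,q)$ of intermediate rank.*

*The same numbers are the least dimensions of the strongly abnormal set over descriptions satisfying (3.1). In (a), both minima are attained by a polynomial description with one inequality.*

PROOF. For $P(1,N)$ we have $c>d$, so $\nu$ is trivial over a skeleton $\mathbb RP^s$ exactly when it is stably trivial there. By (5.1), (T2) and cellular approximation, $\mu=\rho(N)$. For intermediate rank, $\mu$ is given by Lemma 6.

Now apply Theorem 3. The matrices of rank below $r$ in $R(r,p,q)$ do not affect the result, since they form a set of dimension $d-(p+q-2r+1)\le d-5$. The polynomial description is constructed in the Appendix. Q.E.D.

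For example, $P(1,16)$ has dimension 15. All its points are abnormal if one uses only equalities or only inequalities. With both kinds the abnormal set can be reduced to dimension 6, and no further. With analytic constraints, passing to Hestenes' conditions does not lower this number.

These results concern the conditions (1.2) and (1.3), and they do not exclude Kuhn–Tucker multipliers. The gradients of $X^2-X=0$ span the normal spaces of $P(r,N)$, so such multipliers exist at every local minimum. For equalities outside the exceptional cases, Theorem 4 says that the set of these multipliers is always empty or unbounded. Factorizations such as $X=YY'$, in which $X$ does not determine the new variables, are not covered.

## Appendix

PROOF OF LEMMA 4. Put $C=Y\setminus\operatorname{int}D$. The target is homotopy equivalent to the simply connected sphere $\mathbb S^{c-1}$. The obstructions to extension lie in

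$$H^{i+1}\bigl(C,\partial D;\pi_i(\mathbb S^{c-1})\bigr),\qquad i\ge c-1>d.$$

Since $D$ has no cohomology above degree $d$, excision and the sequence of the pair give, with the same coefficients,

$$H^{i+1}(C,\partial D)\cong H^{i+1}(Y,D)\cong H^{i+1}(Y).$$

These groups vanish for Euclidean $Y$, which proves (a).

If $Y=\mathbb S^n$, only the group with $i+1=n$ survives. The cohomology of $(\partial D,\partial D\setminus B)$ is concentrated in degree $n-1$. The coboundary maps it isomorphically onto $H^n(C,\partial D)$, because $C$ is a compact connected oriented manifold with boundary $\partial D$. The sequence of the triple now gives $H^{i+1}(C,\partial D\setminus B)=0$ for all $i\ge c-1$. This proves (b). Q.E.D.

PROOF OF LEMMA 5. Call a family of vectors *$\epsilon$-generic* if each nonempty subfamily with at most $c$ members has Gram determinant at least $\epsilon$.

For each $\epsilon>0$ there is a number $\beta(\epsilon)\in(0,\epsilon]$ with the following property. Given at most $3^n(c+1)$ vectors in the unit ball of $E^c$, one can inscribe a regular simplex in the unit sphere so that its vertices, adjoined to any $\epsilon$-generic subfamily, give a $\beta(\epsilon)$-generic family. Indeed, for one given family, almost every rotation of a fixed simplex works with some positive bound. A subfamily that is not $\epsilon$-generic stays so under small changes. Hence the same rotation works for all nearby families, with half the bound. Compactness gives a uniform bound.

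Put $\epsilon_0=1$ and $\epsilon_s=\frac12\beta(\epsilon_{s-1}/2)$ for $1\le s\le2^n$. Let the sets $K$ be the nonempty intersections of $S$ with the closed cubes of a grid. Choose the grid so fine that, for any $c$ or fewer unit vectors, the Gram determinant of their projections onto $\nu_x$ varies by less than $\epsilon_{2^n}$ on each $K$. Color the cubes with $2^n$ colors according to the parities of their coordinates. Cubes of one color are then disjoint.

We choose the vectors one color at a time. The induction hypothesis after color $s$ is that, for every $x\in S$, the vectors already chosen for the sets containing $x$ project to an $\epsilon_s$-generic family in $\nu_x$.

Let $K$ have color $s$, and fix $x_K\in K$. Project onto $\nu_{x_K}$ the vectors already chosen for the sets meeting $K$. Take as $e_{K,0},\dots,e_{K,c}$ the vertices of the simplex in $\nu_{x_K}$ supplied above for $\epsilon=\epsilon_{s-1}/2$.

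For $x\in K$, the earlier vectors belonging to sets that contain $x$ are $\epsilon_{s-1}$-generic at $x$, hence $\epsilon_{s-1}/2$-generic at $x_K$. With the new vectors adjoined, they are $2\epsilon_s$-generic at $x_K$, hence $\epsilon_s$-generic at $x$. This completes the induction. Q.E.D.

THE POLYNOMIAL DESCRIPTION IN THEOREM 5. Let $S=P(1,N)$ and $s=\rho(N)<N$. Partition

$$X=\begin{bmatrix}X_1&X_2\\X_2'&X_3\end{bmatrix},\qquad\tau=\operatorname{tr}X_1,$$

with $X_1$ of order $s$. On $S$ we have $X_1=aa'$, $X_2=ab'$ and $X_3=bb'$, where $|a|^2+|b|^2=1$. The subset $A=S\cap\{\tau=0\}$ is a projective space of dimension $N-1-s$. We shall make it the abnormal set.

For $a\ne0$ let $\mathcal E_a$ be the space of pairs $(Y,Z)$, with $Y$ symmetric of order $s$ and $Z$ of size $s\times(N-s)$, such that $Ya=0$ and $Z'a=0$. These spaces form a bundle $\mathcal E$ over $\mathbb RP^{s-1}$, of rank

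$$e=s(s-1)/2+(s-1)(N-s).$$

The restriction of $\nu$ to $\{b=0\}$ is the sum of $\mathcal E$ and a trivial bundle. By (5.1) and (T2), $\mathcal E$ is stably trivial. Since $e=0$ or $e>s-1$, it is trivial.

Approximate a basis of sections by polynomials in $\Pi=aa'/|a|^2$. Project them back into $\mathcal E$ by

$$(Y,Z)\mapsto\bigl((I-\Pi)Y(I-\Pi),\ (I-\Pi)Z\bigr).$$

Then substitute $\Pi=X_1/\tau$ and clear denominators. This gives polynomials $B_1(X_1),\dots,B_e(X_1)$ whose values form a basis of $\mathcal E_a$ whenever $X_1=aa'\ne0$. With the trace inner product, take as equalities

$$\bigl\langle B_i(X_1),(\tau X_1-X_1^2,\ \tau X_2-X_1X_2)\bigr\rangle=0\qquad(1\le i\le e),\tag{1}$$

$$\tau X_3-X_2'X_2=0,\tag{2}$$

$$\operatorname{tr}X=1.\tag{3}$$

Counting only the entries of (2) on and above the diagonal, there are $N(N-1)/2+1=c$ equations. All of them hold on $S$.

At a point of $S\setminus A$, differentiate along three groups of directions: $(dX_1,dX_2)\in\mathcal E_a$, arbitrary $dX_3$, and $dX=X$. The derivative of (1) equals $\tau\langle B_i,(dX_1,dX_2)\rangle$ on the first group and vanishes on the other two. That of (2) equals $\tau\,dX_3$ on the second group and vanishes on the third. That of (3) equals one on the third. The resulting matrix is block triangular and nonsingular. Hence the gradients are independent, and near such a point the solutions of (1)–(3) are exactly the points of $S$.

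Let $\Omega$ be the set of solutions of (1)–(3) outside $S$. Its closure meets $S$ only within $A$. The polynomial

$$f(X)=|X^2-X|^2+(\operatorname{tr}X-1)^2$$

has zero set $S$. On the compact semialgebraic set $\overline\Omega\cap\{f\le1\}$, therefore, $f=0$ implies $\tau=0$. The Łojasiewicz inequality [20, Corollary 2.6.7] gives an integer $t\ge1$ and a constant $C\ge1$ such that $\tau^{2t}\le Cf$ on that set. Add the inequality

$$g=(1+\tau^{2t})f-\frac{\tau^{2t}}{2C}\le0.\tag{4}$$

At a point of $\Omega$ with $f\le1$ we have $g\ge f/2>0$. Also $g>0$ wherever $f>1$. On $S$ we have $g=-\tau^{2t}/(2C)\le0$. So (1)–(4) describe $S$.

On $S\setminus A$ the inequality is inactive, and the points are normal. On $A$ it is active with zero gradient, and the points are abnormal. Since (3.1) holds, the strongly abnormal points form a subset of $A$ of the same dimension, by Theorem 3(a). Q.E.D.
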